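# Emulating Batteries with Deferrable Demand and a Physical Buffer

Claude

*Autonomous unpublished manuscript*

## Exact Capacity, a Square-Root Law, and the Value of Foresight

*Abstract*—How much larger a battery can deferrable loads emulate when a small physical battery works alongside them? We answer this exactly for a steady fluid stream of identical loads and a lossless physical battery with the same power rating in both directions. For rates within the loads' own limits and a sufficient rating, a small physical battery adds emulated volume of the order of the square root of its own volume. A one-parameter family of feedback policies is optimal among all causal policies. For moderate rates and an unlimited rating, we also determine the capacity under perfect foresight. It is given by the same minimization as the causal capacity, with the variable restricted to the integers.

## I. INTRODUCTION

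Loads whose consumption can be postponed are a cheap source of balancing reserves. A convenient way to offer their flexibility is as a battery, specified by a volume, a charge rate and a discharge rate. Madjidian, Roozbehani and Dahleh [1] showed that these parameters compete: a stream of deferrable loads that guarantees high rates in both directions must give up much of its volume.

An aggregator who faces this loss can install a real battery, which we call a *buffer*. One might expect a small buffer to add volume in proportion to its size, and this is what happens if every request is divided in fixed proportions. In this paper we ask what the best joint operation achieves.

We work in the fluid model of [1], with identical loads, and add a lossless buffer with equal charge and discharge ratings. There are three contributions. First, we find the largest volume that can be emulated, in closed form, for all positive rates and all buffer sizes. For rates within the loads' limits and an adequate rating, a small buffer of volume $B$ adds volume of order $\sqrt B$. The first unit of physical storage therefore has infinite marginal value. Second, we give optimal feedback policies, in which the loads take as much of each request as their state allows, up to a cap. Third, for an unlimited rating, we study policies that know the request in advance. Within the loads' rate limits, foresight is never worth more than doubling the buffer. At moderate rates we compute its value exactly, and find that it vanishes on an infinite sequence of buffer sizes and is positive between them.

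The closest work is [1]; see [2], [3] for an earlier and a later version. For loads without a buffer, [1] gives a necessary condition for emulation, introduces *mixed-slack policies*, and derives a sufficient condition from them. We use the energy allocations of those policies, and Lemma 2 below adapts the argument for the necessary condition. That argument alone does not give the capacity with a small buffer. The missing bound, Lemma 3, comes from a periodic request that may be interrupted at any moment.

Battery models of aggregate demand also appear in [4], [5]. The benefit of pairing a fast store with a slower resource is discussed in [6] and quantified in [7], for instance for a battery combined with a freezer that responds with a delay. Our loads have no delay or ramp limit, and the gain comes from the trade-off identified in [1]. Li et al. [8] define a price of causality for covering a set of signals with several resources, and compute it for certain collections of batteries. Section VI makes the corresponding comparison here, starting from the classical flow view of preemptive scheduling [9].

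*Notation*

We write $x_+=\max(x,0)$ and $[x]_a^b=\max(a,\min(x,b))$. The Lebesgue measure of $S$ is $|S|$. All signals and schedules are measurable.

## II. DEFERRABLE LOADS AND THE BUFFER

Loads are indexed by their arrival times $\tau\in\mathbb R$. Each needs energy $E$ within time $T$ and has power limit $\overline P$. Its consumed energy $e_\tau$ and power $p_\tau=\dot e_\tau$ satisfy

$$e_\tau(t)=0\ \ (t\le\tau),\qquad e_\tau(t)=E\ \ (t\ge\tau+T),\qquad 0\le p_\tau\le\overline P. \tag{1}$$

We set $P_0=E/T$ and assume $0<P_0<\overline P<\infty$. This is the limit of infinite arrival rate used in [1], and aggregate quantities are given per active load.

The load of age $\sigma\in[0,T]$ has consumed $x_\sigma(t)=e_{t-\sigma}(t)$. This lies between

$$\underline x_\sigma=[E-\overline P(T-\sigma)]_0^E\quad\text{and}\quad \overline x_\sigma=[\overline P\sigma]_0^E .$$

The energy stored by the loads, and its rate of change, are

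$$y=\frac1T\int_0^T x_\sigma\,d\sigma-\frac E2,\qquad \dot y=\frac1T\int_{\mathbb R}p_\tau\,d\tau-P_0 .$$

Thus $|y|\le C_{\max}/2$ and $-\underline W_{\max}\le\dot y\le\overline W_{\max}$, where

$$C_{\max}=E(1-P_0/\overline P),\qquad \overline W_{\max}=\overline P-P_0,\qquad \underline W_{\max}=P_0 .$$

The buffer has volume $B\in[0,\infty)$ and power rating $V\in[0,\infty]$. Its energy $\xi$ is locally absolutely continuous and satisfies

$$|\xi|\le B/2,\qquad |\dot\xi|\le V. \tag{2}$$

## III. JOINT BATTERY EMULATION

Fix rates $\overline W,\underline W\in(0,\infty)$. The battery $\mathbb B(C)$ is the set of requests $w$ that vanish for $t<0$ and satisfy

$$-\underline W\le w\le\overline W,\qquad |\chi|\le C/2,\qquad\text{where } \chi(t)=\int_0^t w .$$

*Definition 1 (Realizable volume):* A policy *realizes* the volume $C$ if it assigns to each $w\in\mathbb B(C)$ a schedule that satisfies (1), (2) and

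$$\dot y+\dot\xi=w\quad\text{for almost all } t\ge0. \tag{3}$$

The policy is *causal* if the schedule up to time $t$ depends only on $w$ before $t$. It may choose the state at time zero.

We use the normalized parameters

$$c=\frac{C}{C_{\max}},\quad \overline w=\frac{\overline W}{\overline W_{\max}},\quad \underline w=\frac{\underline W}{\underline W_{\max}},\quad \beta=\frac{B}{C_{\max}},\quad \nu=\min\Big\{1,\frac{V}{\max(\overline W,\underline W)}\Big\},$$

and the abbreviations

$$q=\overline w\,\underline w,\qquad \gamma=(1-\overline w)(1-\underline w),\qquad \omega=\max(\overline w,\underline w).$$

*Definition 2 (Capacity):* The supremum of the normalized volumes realized by causal policies is $c^*$. The supremum over all policies is $c^\circ$.

*Remark 1 (Inexact tracking):* A buffer with $V=\infty$ can also be read as a contract that lets the loads' cumulative tracking error range over an interval of length $B$. ▽

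## IV. BATTERY PARAMETER TRADE-OFFS

We begin with rates that the loads could reach on their own.

*Theorem 1:* Suppose $\omega\le1$ and set

$$\theta=\min\left\{\nu,\ \sqrt{\frac{\beta+\gamma}{q}},\ \sqrt{\frac{2\beta}{q}}\right\}. \tag{4}$$

Then

$$c^*=\min\left\{1+\beta-q(1-\theta)^2,\ \ \frac1{1-\nu}-q(1-\nu)\right\}, \tag{5}$$

where $1/0=\infty$. If $\theta$ equals one of the square roots in (4), the first term attains the minimum in (5). ▽

The number $\theta$ is the share of the request that the buffer takes when the emulated battery is full or empty. The second term in (5) applies to buffers that are too slow to use all of their volume. Substitution in (5) gives the following cases.

*Corollary 1 (Square-root law):* Suppose $\omega\le1$.

1. If $\beta\le\min(\gamma,q/2)$ and $\nu\ge\sqrt{2\beta/q}$, then
$$c^*=1-q+2\sqrt{2q\beta}-\beta .$$
2. If $\omega=1$, $\beta\le q$ and $\nu\ge\sqrt{\beta/q}$, then $c^*=1-q+2\sqrt{q\beta}$.
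3. The trade-off disappears, meaning $c^*=1+\beta$, if and only if $\nu=1$ and $\beta\ge\max(q/2,\ \overline w+\underline w-1)$. ▽

For example, at $\overline w=\underline w=1$ the loads alone offer no volume. With an adequately rated buffer of volume $\beta\le1$ they offer $2\sqrt\beta$. The battery $(C_{\max},\overline W_{\max},\underline W_{\max})$, which the loads cannot emulate [1, Proposition 2], therefore needs a buffer of exactly one quarter of its volume.

A buffer also permits rates beyond the limits of the loads.

*Theorem 2:* Suppose $\omega>1$ and set $\beta_0=(1-1/\omega)|\overline w-\underline w|$. If $\nu<1-1/\omega$, then $c^*=0$. Otherwise:

1. If $\beta\le\beta_0$, then $c^*=\beta/(1-1/\omega)$.
2. If $\beta>\beta_0$, then (5) holds with $\theta=\min\{\nu,\sqrt{(\beta+\gamma)/q}\}$. ▽

*Remark 2 (Connection to previous work):* Both conditions of [1] appear in (5). At $\beta=0$ it reduces to $c+\overline w\,\underline w\le1$, the sufficient condition of [1, Theorem 2]. When $\theta=\sqrt{(\beta+\gamma)/q}$, the capacity satisfies

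$$(\overline w+\underline w-c^*)^2=4\overline w\,\underline w\,(1+\beta-c^*).$$

This is the boundary of the necessary condition in [1, Theorem 1], with $1+\beta$ in place of $1$. The regime of Corollary 1.1 lies between the two. ▽

*Remark 3 (Fixed proportions):* Let $\omega\le1$ and $q<1$, and suppose the buffer takes a constant fraction $s\in[0,1)$ of $w$. Then $sc\le\beta$, and Theorem 1 applied to the loads alone gives $(1-s)c\le1-q(1-s)^2$. Hence

$$c\le1-q+\beta\,\frac{1+q}{1-q},$$

so the gain is at most linear in $\beta$. ▽

## V. SCHEDULING AND REALIZABLE BATTERIES

In this section and in the Appendix we choose units such that $T=\overline P=1$, and write

$$a=E,\quad b=1-a,\quad U=\overline W,\quad D=\underline W,\quad R=U+D .$$

Then $C_{\max}=ab$, $\overline w=U/b$ and $\underline w=D/a$.

The mixed-slack policy of [1] with weight $D/R$ maintains allocations of the form

$$X_\sigma(\ell)=\Big[\frac a2+\frac DR\Big(\sigma-\frac12\Big)+\frac{\ell}{R}\Big]_{\underline x_\sigma}^{\overline x_\sigma}. \tag{6}$$

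We call $\ell$ the *level*. With $\ell_{\max}=(Ua+Db)/2$, define

$$r(\ell)=\min\Big\{\frac1\omega,\ \frac{(\ell_{\max}-|\ell|)_+}{UD}\Big\},\qquad F(\ell)=\int_0^\ell r .$$

*Lemma 1:* If $\ell(\cdot)$ is Lipschitz with $-D\le\dot\ell\le U$, then the schedule $x_\sigma(t)=X_\sigma(\ell(t))$ satisfies (1) and stores $y=F(\ell)$. Moreover, $F(\ell_{\max})=ab/2$. ▽

At level $\ell$, the loads can thus take any share of the request between $0$ and $r(\ell)$.

*Definition 3 (Capped mixed-slack policy):* For $\rho>0$, let $H_\rho(\ell)=\int_0^\ell\max(1,r/\rho)$. The policy $\mu_\rho$ sets

$$\ell=H_\rho^{-1}(\chi),\qquad x_\sigma=X_\sigma(\ell),\qquad \xi=\chi-F(\ell).$$

This policy is causal and satisfies (3). Since $H_\rho'\ge1$, Lemma 1 applies, and

$$\dot y=\min(r(\ell),\rho)\,w,\qquad \dot\xi=\big(1-\min(r(\ell),\rho)\big)\,w. \tag{7}$$

*Theorem 3:* Whenever $c^*>0$, the normalized volume $c^*$ is realized by $\mu_\rho$ for some $\rho\in(0,1+\nu]$. ▽

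The square root can be read off from (7). Let $\omega\le1$. Without a buffer, the loads must stop at the level where $r$ has fallen to $1$. Going on until $r=1-\theta$ gains volume of order $\theta$. The buffer only covers a share of at most $\theta$, over a range of $\chi$ of length $UD\theta$, so it needs volume of order $\theta^2$.

A cap $\rho>1$ lets the loads take more than is requested in the middle of the range. This empties the buffer on the way up and fills it on the way down, so that its whole volume can be used at each end.

## VI. THE VALUE OF FORESIGHT

We now allow the schedule to depend on the entire request.

*Theorem 4:* Suppose $V=\infty$ and $\omega\le1$. Then

$$c^\circ\le1-q+\inf_{n\in\{1,2,\dots\}}\Big\{(2n-1)\beta+\frac qn\Big\}. \tag{8}$$

Equality holds if $(1+\overline w)(1+\underline w)\le2$. ▽

The last condition is equivalent to $\gamma\ge2q$. When it holds, Theorem 1 says that $c^*$ is the right side of (8) with $n$ ranging over the *real* numbers in $[1,\infty)$. As a function of $\beta$, the capacity with foresight is then a polygon circumscribed about the causal curve.

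*Corollary 2:* Suppose $V=\infty$ and $\omega\le1$.

1. For every $\beta$, $c^\circ(\beta)\le c^*(2\beta)$.
2. If $(1+\overline w)(1+\underline w)\le2$, then $c^\circ=c^*$ exactly when $\beta=0$, $\beta\ge q/2$, or $\beta=q/(2n^2)$ for a positive integer $n$. The volume $1+\beta$ requires $\beta\ge q/4$ with foresight and $\beta\ge q/2$ without it. ▽

*Remark 4 (Role of uncertainty):* Uncertainty about $w$ is one of the causes of the trade-off listed in [1]. By Corollary 2, the loads alone do no better when it is removed. In this model, foresight acquires value only when there is a buffer. ▽

## VII. NUMERICAL EXAMPLE

We use the vehicle pool of [1], with $E=60$ kWh, $T=10$ h, $\overline P=18$ kW and 100 active vehicles. Its aggregate limits are 4 MWh, 1200 kW for charging and 600 kW for discharging. The figures below are evaluations of the fluid formulas.

For a service of 300 kW in each direction, $\overline w=1/4$ and $\underline w=1/2$, so (8) is exact.

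| Buffer volume (kWh) | Sufficient rating (kW) | Causal volume (MWh) | Volume with foresight, $V=\infty$ (MWh) |
|---|---|---|---|
| 0 | 0 | 3.500 | 3.500 |
| 10 | 60 | 3.690 | 3.690 |
| 40 | 120 | 3.860 | 3.867 |
| 125 | 213 | 4.082 | 4.125 |
| 250 | 300 | 4.250 | 4.250 |

The 10 kWh buffer adds 190 kWh, against less than 13 kWh under fixed proportions. The optimal cap is $\rho\approx1.003$. The buffer is empty when the emulated battery is 100 kWh from full, and its share then rises linearly to 20%.

At the rates 900 kW and 600 kW, which are also considered in [1], the pool alone offers 1 MWh. A buffer of 120 kWh and 180 kW raises this to 2.2 MWh.

## VIII. SUMMARY

We determined the batteries with positive rates that a fluid stream of identical deferrable loads can emulate together with a lossless, symmetrically rated buffer, and gave policies that realize them. A small, fast buffer is valuable because it supplies rate near the ends of the range, where the loads have volume left but cannot move it quickly enough.

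The capacity with foresight is determined here only for an unlimited rating and $(1+\overline w)(1+\underline w)\le2$. Its general form remains open, as do the effects of buffer losses, unequal buffer ratings and heterogeneous loads.

## APPENDIX

We use the notation of Section V. Note that $UD=q\,ab$, and set

$$\Gamma=(a-D)(b-U)=\gamma\,ab,\qquad M=(ab+B-C)/2 .$$

An *ascent* is an interval on which $w=U$, and a *descent* is one on which $w=-D$.

The problem has a *mirror symmetry*. Replacing $p_\tau$ by $1-p_\tau$ on $[\tau,\tau+1]$, and $(w,\xi)$ by $(-w,-\xi)$, changes the sign of $y$ and exchanges $(a,D)$ with $(b,U)$.

For $\tau\le t$, call $\min(t-\tau,a)-e_\tau(t)$ the *deficit* of load $\tau$, and $e_\tau(t)-[t-\tau-b]_0^a$ its *excess*. Both are nonnegative. Their integrals over $\tau$ are $ab/2-y$ and $ab/2+y$.

Under a causal policy that realizes $C$, we have $y+\xi=\chi+\zeta$ for a constant $\zeta$ independent of $w$. Hence

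$$\begin{aligned}\text{total deficit}&\le M-\zeta&&\text{whenever }\chi=C/2,\\ \text{total excess}&\le M+\zeta&&\text{whenever }\chi=-C/2.\end{aligned} \tag{9}$$

In particular, $M\ge0$.

*Lemma 2:* Suppose a causal policy realizes $C$. Let $z\in[0,C]$ be such that $h=z/U\le a$ and $g=(C-z)/D\le b$. Then $(a-h)(b-g)\le2M$.

*Proof:* Consider a state $x$ reached with $\chi=C/2-z$. The request may continue with an ascent of length $h$ or with a descent of length $g$. Take a load of age $\sigma\le1-g-h$. After the ascent its deficit is at least $\min(\sigma,a-h)-x_\sigma$. After the descent its excess is at least $x_\sigma-(\sigma+g-b)_+$. The sum of these bounds integrates to $(a-h)(b-g)$. Now apply (9). ∎

*Lemma 3:* Suppose a causal policy realizes $C$, and let $0<A\le C$. Then

$$1-\min\Big\{\nu,\frac BA\Big\}\ \le\ \min\Big\{\frac1\omega,\ \sqrt{\frac{2M}{UD}}+\frac{A}{2UD}\Big\}. \tag{10}$$

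*Proof:* By symmetry, assume $\zeta\ge0$. Let the request ascend to $\chi=C/2$ and then alternate forever between descents and ascents of depth $A$. Reset the clock so that the first descent starts at time zero. Let $\mathcal D$ be the union of the descents, and put

$$Y(t)=|\mathcal D\cap[0,t]|,\qquad h(t)=\frac{C/2-\chi(t)}{U},\qquad \alpha=\frac RU .$$

Then $t+h(t)=\alpha Y(t)$, and the periodic function $h$ has mean $A/(2U)$.

At any time $t$, the request could instead ascend until $\chi=C/2$, which happens at time $\alpha Y(t)$. A load consumes at most $h(t)$ in the meantime. By causality, load $\tau\in[0,t]$ would then have deficit at least

$$d_\tau(t)=\Big(t-\tau-e_\tau(t)-\big(\alpha Y(t)-\tau-a\big)_+\Big)_+ ,$$

where $e_\tau$ is the schedule for the periodic request. By (9),

$$\int_0^t d_\tau(t)\,d\tau\le M\quad\text{for all }t\ge0. \tag{11}$$

Also, $d_\tau(t)=0$ for $t\ge\tau+1$.

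Let $v_\tau=\int_{\mathcal D}p_\tau$ and $\delta_\tau=(a-h(\tau))/\alpha-v_\tau$. For $t\ge\tau$, put $s=Y(t)-Y(\tau)-v_\tau$. Then

$$t-\tau-e_\tau(t)=\int_\tau^t(1-p_\tau)\ge s,\qquad \alpha Y(t)-\tau-a=\alpha(s-\delta_\tau).$$

As $t$ runs through $\mathcal D\cap[\tau,\infty)$, the variable $s$ runs through $[-v_\tau,\infty)$ at unit speed. Therefore

$$\int_{\mathcal D\cap[\tau,\infty)}d_\tau(t)\,dt\ \ge\int_0^\infty\big(s-\alpha(s-\delta_\tau)_+\big)_+\,ds=\frac{R}{2D}(\delta_\tau)_+^2 .$$

Integrating over $\tau\in[0,L]$ and using (11) gives

$$\frac R{2D}\int_0^L(\delta_\tau)_+^2\,d\tau\le M\,Y(L+1)=\frac{ML}{\alpha}+O(1).$$

By the Cauchy–Schwarz inequality, $\int_0^L\delta_\tau\,d\tau\le L\sqrt{2MUD}/R+o(L)$.

During the descents in $[0,L]$, the requested release is $DY(L)=LUD/R+O(1)$. The loads release

$$aY(L)-\int_0^Lv_\tau\,d\tau+O(1)=\int_0^L\Big(\delta_\tau+\frac{h(\tau)}{\alpha}\Big)d\tau+O(1).$$

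Their share is therefore at most $\sqrt{2M/(UD)}+A/(2UD)+o(1)$.

Since $y$ and $\xi$ are bounded, the shares during ascents and during descents agree up to $o(1)$. Up to $o(1)$, the loads' share is thus also at most $\min(a/D,b/U)=1/\omega$, and the buffer's share is at most $\min(V/D,V/U,B/A)$. The two shares sum to one. This gives (10) with $V/\max(U,D)$ in place of $\nu$. The right side of (10) is nonnegative, so (10) follows. ∎

The next two lemmas do not use causality. Let $S\subset[0,\infty)$ be a union of $n$ separated bounded intervals, with $|S|=m$. Let $s_k$ be the total length of the first $k$ intervals. Let $g_k$ be the length of the gap after the $k$th, with $g_n=\infty$. Define

$$G(s)=\sum_{k:\ s<s_k<s+a}g_k,\qquad J(S)=\int_0^m\min(b,G(s))\,ds .$$

*Lemma 4:* The maximum of $\int_S\dot y$ under (1) is $J(S)$.

*Proof:* Put $m_\tau=|S\cap[\tau,\tau+1]|$, so that $\int m_\tau\,d\tau=m$. The maximum is

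$$\int\min(a,m_\tau)\,d\tau-am=bm-\int(m_\tau-a)_+\,d\tau .$$

Let $t(s)$ be the first time at which $|S\cap[0,t]|=s$. Then $(m_\tau-a)_+$ is the measure of those $s\in(0,m-a)$ for which both $t(s)$ and $t(s+a)$ lie in $[\tau,\tau+1]$. Since $t(s+a)-t(s)=a+G(s)$ almost everywhere, the last integral equals $\int_0^{(m-a)_+}(b-G(s))_+\,ds$. Finally, $G=\infty$ on $(m-a,m)$. ∎

*Lemma 5:* Suppose some policy realizes $C$. For every integer $N\ge0$ and $0<A\le C$,

$$C+2NA\le ab+\frac{N(N+1)A^2}{UD}+\min\{(2N+1)B,\ \nu(C+2NA)\}. \tag{12}$$

*Proof:* By symmetry, assume $U\ge D$. Let the request descend to $-C/2$, make $N$ up-and-down excursions of height $A$, ascend to $C/2$, and make $N$ down-and-up excursions of depth $A$. Let $S$ consist of the $2N+1$ ascents, so that $\int_Sw=C+2NA=Um$.

Gap $k$ contributes to $G$ on a subset of $(0,m-a)$ of measure at most $\min(s_k,m-s_k)$. Hence

$$J(S)\le ab+2\sum_{k=1}^N\frac AD\cdot\frac{kA}{U}=ab+\frac{N(N+1)A^2}{UD}.$$

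During $S$, the buffer absorbs at most $(2N+1)B$ and at most $Vm$. If $\nu<1$, then $Vm=\nu(C+2NA)$. If $\nu=1$, the bound involving $\nu$ is trivial. ∎

### A. Proof of Lemma 1

For $t\in[\tau,\tau+1]$, the energy $X_{t-\tau}(\ell(t))$ is the median of three functions of $t$. Two have slope $0$ or $1$, and the third has slope $(D+\dot\ell)/R\in[0,1]$. Also $X_0=0$ and $X_1=a$. This proves (1).

Let $\hat X_\sigma$ be the expression inside the brackets in (6). It lies strictly between its bounds exactly when $0<\hat X_\sigma<a$ and $0<\sigma-\hat X_\sigma<b$. These conditions define intervals of $\sigma$ with lengths $Ra/D$ and $Rb/U$, centered at $1/2-\ell/D$ and $1/2+\ell/U$. Their intersection has length $R\,r(\ell)$, so $dy/d\ell=r(\ell)$. Since $y\to\pm ab/2$ as $\ell\to\pm\infty$, and $r$ is even and vanishes for $|\ell|\ge\ell_{\max}$, the remaining claims follow. ∎

### B. Proof of the upper bounds in Theorems 1 and 2

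Suppose a causal policy realizes $C>0$. Lemma 3 with $A=C$ gives $\nu\ge1-1/\omega$ and $B\ge C(1-1/\omega)$. This proves the upper bounds in Theorem 2, other than (5).

In the cases where (5) is asserted, we have

$$0\le1-\theta\le1/\omega. \tag{13}$$

For $\omega\le1$ this is immediate. For $\omega>1$ it follows from the identity $\beta_0+\gamma=q(1-1/\omega)^2$.

If $\nu<1$, take $A=UD(1-\nu)/(N+1)$ in (12) and let $N\to\infty$. This gives $(1-\nu)C\le ab-UD(1-\nu)^2$, which is the second bound in (5).

The first bound says $C\le C_1:=ab+B-UD(1-\theta)^2$, or equivalently

$$2M\ge UD(1-\theta)^2. \tag{14}$$

Suppose that $C>C_1$. Then $\theta<1$, because $M\ge0$. Each possible value of $\theta$ leads to a contradiction.

*Case $\theta=\nu$.* Letting $A\to0$ in (10) gives (14).

*Case $\omega\le1$ and $UD\theta^2=2B$.* If $B=0$, let $A\to0$ in (10). Otherwise take $A=UD\theta$, which is allowed because $C_1\ge UD(2\theta-\theta^2)\ge A$. Then $B/A=A/(2UD)=\theta/2$, and (10) gives (14).

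*Case $UD\theta^2=B+\Gamma$.* With $s=1-\theta$, we have $C_1=U(a-Ds)+D(b-Us)$. Both terms are nonnegative by (13). Smaller volumes remain realizable, so we may assume $C=C_1+2\varepsilon$ with $0<\varepsilon<UDs$. Lemma 2 with $z=U(a-Ds)+\varepsilon$ gives

$$UDs^2-2s\varepsilon+\frac{\varepsilon^2}{UD}\le2M=UDs^2-2\varepsilon .$$

This is impossible because $s\le1$. ∎

### C. Proof of Theorem 3 and of the lower bounds

In case 1 of Theorem 2, take $\rho=1$. Then $\ell=\chi$, and $r=1/\omega$ for $|\chi|\le|\overline w-\underline w|\,ab/2$. On this range $\xi=(1-1/\omega)\chi$, so (2) holds for $c=\beta/(1-1/\omega)$.

Now consider the cases covered by (5), and put $\ell_0=\ell_{\max}-UD(1-\theta)$. By (13) and Lemma 1, $\ell_0\ge0$, the function $r$ is nonincreasing on $[0,\ell_0]$, and

$$r(\ell_0)=1-\theta,\qquad 2F(\ell_0)=ab-UD(1-\theta)^2 .$$

We use $\mu_\rho$ with a positive $\rho\in[1-\theta,1+\theta]$ and $C=2H_\rho(\ell_0)$, so that $|\ell|\le\ell_0$. By (7), $|\dot\xi|\le\theta|w|\le V$. The buffer energy is $\Xi_\rho(\ell)$, where $\Xi_\rho=H_\rho-F$ is odd and

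$$\Xi_\rho'=\max(1,r/\rho)-r .$$

The function $\Phi(\rho)=2\Xi_\rho(\ell_0)$ is continuous and nonincreasing.

First, $\Phi(1+\theta)\le B$. If $1+\theta\ge1/\omega$, then

$$\Phi(1+\theta)=2\ell_0-2F(\ell_0)=UD\theta^2-\Gamma\le B. \tag{15}$$

Otherwise $\Phi(1+\theta)\le0$. Indeed, $\Xi_{1+\theta}'\le0$ where $r\ge1+\theta$. On the rest of $[0,\ell_0]$, $r$ falls linearly from $1+\theta$ to $1-\theta$, and $\Xi_{1+\theta}'=1-r$ integrates to zero.

Second, as $\rho\downarrow1-\theta$,

$$\Phi(\rho)\to B':=\frac{\theta}{1-\theta}\big(ab-UD(1-\theta)^2\big),$$

where $B'=\infty$ if $\theta=1$. If $\theta$ equals a square root in its definition, then $B'\ge B$. For $\omega\le1$ this holds because $B'\ge UD\theta^2\ge B$. For $\omega>1$ it holds because the last step in (15) is then an equality.

If $B'\ge B$, choose $\rho$ with $\Phi(\rho)=B$. Then $C=2F(\ell_0)+B$, which corresponds to the first term in (5). If $B'<B$, then $\theta=\nu<1$, and we choose $\rho=1-\nu$. Then $\Phi(\rho)<B$ and $C=2F(\ell_0)/(1-\nu)$, which corresponds to the second term.

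It remains to check that $|\Xi_\rho|\le B/2$ on $[0,\ell_0]$. If $\rho\le1$ or $\omega>1$, then $\Xi_\rho$ increases from $0$ to $\Phi(\rho)/2\le B/2$. Otherwise $\Xi_\rho$ decreases from $0$ until $r=1$, and then rises by $UD\theta^2/2\le B$ to its final value $B/2$. The bound holds in both cases.

Together with Appendix B, this proves Theorems 1–3. ∎

### D. Proof of Theorem 4

*Upper bound.* Let $C$ be realizable and put $A=UD/(N+1)$. If $A\le C$, then (12) gives

$$C\le ab-UD+A+(2N+1)B .$$

If $A>C$, this holds because $UD\le ab$. Setting $n=N+1$ gives (8).

For the converse, assume $2UD\le(a-D)(b-U)$, and let $C/(ab)$ equal the right side of (8). Then $M\ge0$ and

$$\frac{UD}{2}\,\frac{N}{N+1}\le M+NB\qquad\text{for all integers }N\ge0. \tag{16}$$

*Step 1: reduction to inequalities.* It suffices to prove that

$$\int_Sw\le J(S)+nB \tag{17}$$

for all $w\in\mathbb B(C)$ and all $S$ as in Lemma 4. The assumptions are symmetric, so the mirror inequality then holds as well. The reduction is the standard greedy argument [10].

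Fix $w$ and a grid $0=t_0<\dots<t_K$. Consider the vectors of increments of $y+\xi$ over the cells, where the loads satisfy (1) and $|\xi(t_i)|\le B/2$. They form a compact convex set, since the feasible $p$ form a weak-* compact convex subset of $L^\infty(\mathbb R^2)$.

Let $f$ be constant on the cells and zero elsewhere. Let each load consume at full power where $f$ is largest in its window, breaking ties by earliest time. Set $\xi(t_i)=B/2$ where $f$ jumps down, and $\xi(t_i)=-B/2$ at the other grid points. For every $\lambda>0$, this choice absorbs $J(S)+nB$ on $S=\{f>\lambda\}$ and releases the mirror amount on $\{f<-\lambda\}$. Integrating (17) and its mirror over $\lambda$ gives $\int f\,d(y+\xi)\ge\int fw$. By separation, the increments of $\chi$ belong to the convex set.

Apply this to the grids of mesh $2^{-j}$ on $[0,j]$. Pass to a subsequence along which $p$ converges weak-* and $\xi(0)$ converges. For the limit, define

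$$\xi(t)=\xi(0)+\chi(t)-y(t)+y(0).$$

Then $|\xi|\le B/2$ at all dyadic times, and hence at all times. After a change on a null set of loads, (1)–(3) hold.

*Step 2: accounting for the gaps.* Let $W_k$ be the integral of $w$ over the $k$th interval of $S$. Starting from $Q_0=0$, define

$$Q_k'=(Q_{k-1}+W_k)_+,\qquad A_k=\min(Q_k',Dg_k),\qquad Q_k=Q_k'-A_k .$$

By induction, $Q_{k-1}$ is at most the value of $\chi+C/2$ at the start of the $k$th interval, and $Q_k'$ is at most its value at the end. Thus $Q_k'\le C$. Since $Q_n=0$, we obtain $\int_Sw\le\sum_kA_k$ and

$$\sum_{k=i}^jA_k\le C+U(s_j-s_i)\qquad(i\le j). \tag{18}$$

Define

$$Z=(-a,0]\cup\{s\in(0,m):G(s)\ge b\},\qquad I_k=(s_k-a,s_k),\qquad \kappa_k=|I_k\setminus Z| .$$

Then $\kappa_n=0$, and

$$J(S)=b|Z|-ab+\sum_{k<n}g_k\kappa_k\ \ge\ b|Z|-ab+\sum_k\frac{A_k\kappa_k}{D}.$$

Step 3 shows that

$$\sum_k\Big[\Big(1-\frac{\kappa_k}{D}\Big)A_k-B\Big]\le b|Z|. \tag{19}$$

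It follows that $\int_Sw-J(S)-nB\le ab$ for every pair $(w,S)$.

Now form a request from $L$ copies of $w$ restricted to $[0,\sup S]$. Between copies, return to $\chi=0$ and wait for more than one time unit. Take the corresponding copies of $S$. No load meets two of them, so $J$ is additive and the left side of the last inequality is multiplied by $L$. Letting $L\to\infty$ proves (17).

*Step 3: proof of (19).* Discard the indices with $\kappa_k\ge D$, whose terms are nonpositive. Split the remaining points $s_k$ into groups wherever two consecutive ones are more than $a$ apart. Windows $I_k$ from different groups are disjoint. It is therefore enough to treat one group, with $Z$ restricted to the union of its windows.

Let $o$ minimize $\kappa_k$ in the group. Let $N_-$ and $N_+$ be the numbers of indices before and after $o$. Let $Z_-$ and $Z_+$ be the measures of the parts of $Z$ to the left and right of $I_o$. Then

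$$|Z|=a-\kappa_o+Z_-+Z_+ .$$

We claim that, for $i\le o\le j$ in the group,

$$U(s_j-s_o)\le bZ_++U\kappa_j,\qquad U(s_o-s_i)\le bZ_-+U\kappa_i. \tag{20}$$

For $j>o$, take a shortest chain $s_o=u_0<\dots<u_d=s_j$ of points in the group with steps at most $a$. The windows ending at $u_1,\dots,u_d$ cover $(s_o,s_j)$ up to a null set, so

$$s_j-s_o\le Z_++(d-1)D+\kappa_j .$$

By minimality, $u_{l+2}-u_l>a$. The windows ending at $u_2,u_4,\dots$ are therefore disjoint and lie to the right of $s_o$. This gives $Z_+\ge(d-1)(a-D)/2$. The assumption $2UD\le(a-D)(b-U)$ now yields $U(d-1)D\le(b-U)Z_+$, which proves the first inequality in (20). The case $j=o$ is trivial, and the second inequality follows by reflection.

For $\lambda\in[\kappa_o,D]$, let $i(\lambda)$ and $j(\lambda)$ be the first and last indices in the group with $\kappa_k\le\lambda$. By (18) and (20),

$$\sum_{\kappa_k\le\lambda}A_k\le C+b(Z_-+Z_+)+U\big(\kappa_{i(\lambda)}+\kappa_{j(\lambda)}\big). \tag{21}$$

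Put $\varepsilon=1-\kappa_o/D\in(0,1]$. The values $\kappa_j$ with $j>o$ cut $[\kappa_o,D]$ into at most $N_++1$ pieces. Inside each piece, $\kappa_{j(\lambda)}$ is at most the left endpoint. The squared lengths of the pieces sum to at least $(\varepsilon D)^2/(N_++1)$. Using (16),

$$\frac UD\int_{\kappa_o}^D\kappa_{j(\lambda)}\,d\lambda\le\varepsilon U\kappa_o+\varepsilon^2\,\frac{UD}2\,\frac{N_+}{N_++1}\le U\kappa_o+\varepsilon M+N_+B .$$

The same bound holds for $i(\lambda)$, with $N_-$ in place of $N_+$.

Integrate (21) over $\lambda$, divide by $D$, and use $\varepsilon(C+2M)\le\varepsilon ab+B$. The left side of (19) is then at most

$$\varepsilon ab+2U\kappa_o+b(Z_-+Z_+)=b|Z|-\frac{\kappa_o}{D}\big(b(a-D)-2UD\big)\le b|Z| .$$

This completes the proof. ∎

### E. Proof of Corollary 2

Put $t=\sqrt{2\beta/q}$. If $t\ge1$, then $c^\circ(\beta)\le1+\beta\le c^*(2\beta)$. If $t<1$, Theorem 1 gives $c^*(2\beta)\ge1-q+2qt$. For $t=0$, let $n\to\infty$ in (8). For $0<t<1$, the $n$th bound in (8) exceeds $1-q+2qt$ by

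$$\frac{qt^2}{n}\Big[\Big(n-\frac1t\Big)^2-\frac n2\Big].$$

This is negative when $n$ is an integer nearest to $1/t$, which proves part 1.

For part 2, both capacities equal $1-q$ at $\beta=0$. For $\beta>0$, the function $(2n-1)\beta+q/n$ has the unique minimizer $n=\max(1,1/t)$ on $[1,\infty)$. The real and integer minima therefore agree exactly when this number is an integer. The value $n=1$, which gives the volume $1+\beta$, is optimal among the reals exactly when $\beta\ge q/2$, and among the integers exactly when $\beta\ge q/4$. ∎
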